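\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\mh{\widehat{\mu}}
\def\eps{\varepsilon}

\begin{document}

\title{A Short Proof of Cluster Center Recovery by Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Semantic Token ViT (STViT) of Chang et al.\ rests on a theorem about
Gaussian mixtures. Given $n$ points from each of $K$ clusters in $\R^d$ and
initial centers with margin $\Delta$, one attention step recovers each center
up to cosine error $O(\log(Kd)/(d\Delta))$, with probability $1-O(K/n^2)$.
The original proof approximates several exponentially weighted sums from both
sides. We give a one-page proof that approximates none of them. The error is
bounded pointwise in terms of two sums of independent scalars, and one fourth
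moment calculation shows that neither sum is too large. The argument also
gives more: the cosine error is $O(1/d)$, and $n\ge d$ points per cluster are
enough.
\end{abstract}

\section{Introduction}

Whereas most token sparsification methods score image tokens and discard some
of them, STViT~\cite{chang} replaces them with a few cluster centers computed
by attention. The theorem that supports this design
\cite[Theorem~1]{chang} says that, for sufficiently large $d$ and $n\gg d$,
the attention output $\mh_k'$ and the true center $\mu_k$ satisfy
\begin{equation}\label{eq:target}
\frac{\langle\mu_k,\mh_k'\rangle}{|\mh_k'|}
\ \ge\ 1-O\left(\frac{\log K+\log d}{d\Delta}\right)
\qquad\text{with probability } 1-O(K/n^2).
\end{equation}
Its proof sets the softmax scale to $\lambda=\log(Kd)/\Delta$ and treats the
noise level $\sigma$ as a constant. That proof is long for two reasons.
Firstly, it aims at a Euclidean error of order $\lambda/d$, so it needs the
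means of the weighted sums and two-sided deviation bounds for each cluster.
Secondly, the resulting relative errors have to be carried through the softmax
quotient.

Three observations remove both tasks: (i) the cosine error is quadratic in the
Euclidean error, so a Euclidean error of order $1/\sqrt d$ suffices, and
estimates that lose constant factors can reach it; (ii) at this precision, a
single positive sum controls the other clusters, the noise along the query,
the squared weights and the normalizer; (iii) the noise orthogonal to the
query is independent of the weights, so its weighted sum is a multiple of one
Gaussian vector. The resulting proof uses only the Cauchy--Schwarz, Minkowski
and Markov inequalities and basic properties of the Gaussian distribution.

\section{Related work}

\paragraph{Cluster center recovery.}
The closest work is the appendix of Chang et al.~\cite{chang}, which contains
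the only earlier proof of \eqref{eq:target} that we know. We take from it the
model, the choice of $\lambda$, and the splitting of the noise along the query
and orthogonally to it. Dasgupta and Schulman~\cite{dasgupta} used a similar
splitting for the EM algorithm, where the soft assignments depend only on a
low-dimensional projection of the data. Maulen-Soto et al.~\cite{maulen} study
attention heads trained to cluster a Gaussian mixture.

\paragraph{Attention with many tokens.}
Boursier and Boyer~\cite{boursier} and Bohbot et al.~\cite{bohbot} bound the
distance from softmax attention to its infinite-token limit for sub-Gaussian
tokens. Gabet et al.~\cite{gabet} compute this limit for Gaussian mixtures.
Our main proof does not pass through the limit. Observation (iii) is standard:
for example, Yang~\cite{yang} conditions on the scores to express the variance
of independent value noise as a sum of squared weights. The second moment of
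the weights plays the same role in importance sampling~\cite{agapiou}. Our
tail bound is the calculation in Cantelli's classical proof of the strong law
of large numbers. What we add is the reduction in (i) and (ii).

\section{Method}

Section~\ref{sec:statement} states the theorem and Section~\ref{sec:proof}
proves it. Section~\ref{sec:compare} deduces \eqref{eq:target} and compares
the two results.

\subsection{Recovery in one attention step}\label{sec:statement}

We work in the model of~\cite{chang}. Fix $K,d\ge2$, $\sigma>0$ and unit
vectors $\mu_1,\dots,\mu_K\in\R^d$. The tokens
$x_{i,j}\sim\N(\mu_i,\sigma^2I/d)$, for $i\in[K]$ and $j\in[n]$, are
independent. The initial centers $\mh_1,\dots,\mh_K$ are fixed unit vectors
whose margin
\[
\Delta=\min_{k\in[K]}\ \min_{i\ne k}\ \langle\mh_k,\mu_k-\mu_i\rangle
\]
is positive. One attention step with scale $\lambda>0$ returns
\[
\mh_k'=\frac{\sum_{i,j}\exp(\lambda\langle\mh_k,x_{i,j}\rangle)\,x_{i,j}}
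            {\sum_{i,j}\exp(\lambda\langle\mh_k,x_{i,j}\rangle)} .
\]

\begin{thm}\label{thm:main}
Suppose that $n\ge d$ and $\log(Kd)/\Delta\le\lambda\le\sqrt d/(2\sigma)$.
With probability at least $1-CK/n^2$, where $C$ is an absolute constant, every
$k\in[K]$ satisfies
\[
|\mh_k'-\mu_k|\le r:=\frac{128}{d}+\frac{96\sigma}{\sqrt d}
\qquad\text{and}\qquad
\frac{\langle\mu_k,\mh_k'\rangle}{|\mh_k'|}\ge1-2r^2 .
\]
\end{thm}

\subsection{Proof of the theorem}\label{sec:proof}

Fix $k$, and put $q=\mh_k$ and $\eps=\sigma/\sqrt d$. Write
\[
x_{i,j}=\mu_i+\eps\,(g_{i,j}\,q+h_{i,j}),
\]
where the $g_{i,j}$ are standard Gaussian scalars, the $h_{i,j}$ are standard
Gaussian vectors in $q^\perp$, and all are independent. After a common factor
is cancelled, the attention weights are
\begin{equation}\label{eq:weights}
w_{i,j}=a_i\,e^{\lambda\eps g_{i,j}},\qquad
a_i=e^{-\lambda\langle q,\mu_k-\mu_i\rangle}.
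\end{equation}
Here $a_k=1$, $a_i\le e^{-\lambda\Delta}\le1/(Kd)$ for $i\ne k$, and
$\lambda\eps\le1/2$. The weights depend only on the $g_{i,j}$. Hence
\[
h=\Big(\sum_{i,j}w_{i,j}^2\Big)^{-1/2}\sum_{i,j}w_{i,j}h_{i,j}
\]
is a standard Gaussian vector in $q^\perp$ conditionally on the $g_{i,j}$, and
therefore also unconditionally. With $W=\sum_{i,j}w_{i,j}$, we have
\begin{equation}\label{eq:split}
W(\mh_k'-\mu_k)=\sum_{i,j}w_{i,j}(\mu_i-\mu_k)
+\eps\Big(\sum_{i,j}w_{i,j}g_{i,j}\Big)q
+\eps\Big(\sum_{i,j}w_{i,j}^2\Big)^{1/2}h .
\end{equation}
In particular, $\mh_k'\ne0$ almost surely.

\paragraph{One sum controls the weights.}
Let $b_k=1$ and $b_i=1/K$ for $i\ne k$, and define
\[
t_{i,j}=b_i\,e^{|g_{i,j}|},\qquad T=\sum_{i,j}t_{i,j}.
\]
We have $a_i\le b_i\le1$ and $a_i|\mu_i-\mu_k|\le2b_i/d$ for every $i$. Since
$\lambda\eps\le1/2$ and $y\le e^{y/2}$ for $y\ge0$, it follows from
\eqref{eq:weights} that
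\[
w_{i,j}|\mu_i-\mu_k|\le\frac{2t_{i,j}}{d},\qquad
w_{i,j}|g_{i,j}|\le t_{i,j},\qquad
w_{i,j}^2\le t_{i,j},\qquad
w_{k,j}\ge\frac1{t_{k,j}} .
\]
The first three inequalities bound the three terms on the right of
\eqref{eq:split}. The fourth and Cauchy--Schwarz give
$W\ge\sum_j1/t_{k,j}\ge n^2/T$. Thus
\begin{equation}\label{eq:pointwise}
|\mh_k'-\mu_k|\le\frac{T}{n^2}\left(\frac{2T}{d}+\eps T+\eps\sqrt T\,|h|\right).
\end{equation}
If $T\le8n$ and $|h|^2\le2n$, the right side is at most $128/d+96\eps=r$.

\paragraph{One tail bound controls $T$ and $h$.}
Let $Y_1,\dots,Y_m$ be independent and centered, with $m\le n$ and
$\E Y_l^4\le M$. In the expansion of $\E(\sum_lY_l)^4$, only $m+3m(m-1)\le3n^2$
terms can be nonzero, and each is at most $M$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr\Big(\sum_lY_l\ge n\Big)\le\frac{3M}{n^2}.
\end{equation}
Now $T$ is the sum of the $n$ independent variables $T_j=\sum_it_{i,j}$. A
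standard Gaussian $g$ satisfies $\E e^{p|g|}\le2\,\E e^{pg}=2e^{p^2/2}$, and
$\sum_ib_i\le2$. So $\E T_j\le4\sqrt e<7$, and Minkowski's inequality gives
$\E T_j^4\le32e^8$. Likewise, $|h|^2$ is the sum of $d-1\le n$ independent
squared standard Gaussians, each of mean $1$. In both sums the centered
summands have fourth moments bounded by an absolute constant, so
\eqref{eq:tail} yields
\[
\Pr(T>8n)+\Pr(|h|^2>2n)\le\frac{C}{n^2}.
\]
A union bound over $k$ proves the first inequality of the theorem.

\paragraph{From distance to cosine.}
For a unit vector $\mu$ and any $v\ne0$,
\begin{equation}\label{eq:normalize}
\left|\frac{v}{|v|}-\mu\right|\le\big|1-|v|\big|+|v-\mu|\le2|v-\mu| .
\end{equation}
Therefore
$1-\langle\mu,v\rangle/|v|=\frac12\big|v/|v|-\mu\big|^2\le2|v-\mu|^2$. Taking
$\mu=\mu_k$ and $v=\mh_k'$ gives the second inequality. \hfill$\square$

\subsection{Comparison with the original theorem}\label{sec:compare}

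\paragraph{Error bound.}
Take $\lambda=\log(Kd)/\Delta$, as in~\cite{chang}. The hypotheses of
Theorem~\ref{thm:main} become
\[
d\ge\frac{4\sigma^2\log^2(Kd)}{\Delta^2}\qquad\text{and}\qquad n\ge d .
\]
The first holds for all sufficiently large $d$, and the second holds whenever
$n\gg d$. Since $\Delta\le2$ and $Kd\ge4$, we have
$\log(Kd)/\Delta\ge\log2$, and so
\[
2r^2\le\frac{2(128+96\sigma)^2}{d}
\le\frac{2(128+96\sigma)^2}{\log 2}\cdot\frac{\log K+\log d}{d\Delta}.
\]
This proves \eqref{eq:target}, simultaneously for all $k$, with an error
constant that depends only on $\sigma$. The middle expression shows that the
factor $\log(Kd)/\Delta$ can be dropped. We have not optimized the constants.

\paragraph{Dimension and sample size.}
The original proof also needs $\lambda\sigma/\sqrt d$ to be bounded, at the
step where it bounds its relative errors by a universal constant times
$n^{-1/2}$. Its final estimate contains a term $\sigma/\sqrt n$, which has
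order $\lambda/d$ only when $n$ is at least of order $(d/\lambda)^2$.
Theorem~\ref{thm:main} needs only $n\ge d$. If one instead reads $n\gg d$ as
allowing $n$ to be large in terms of all the other parameters, then no
condition on $d$ is needed; see Appendix~\ref{app:large}.

\section{Conclusion}

Cluster center recovery by self-attention follows from the pointwise
inequality \eqref{eq:pointwise} and the fourth moment bound \eqref{eq:tail}.
This argument removes the factor $\log(Kd)/\Delta$ from the cosine error,
works with $d$ points per cluster, and covers a whole interval of softmax
scales. Like the original theorem, it assumes that the initial centers do not
depend on the tokens.

\begin{thebibliography}{9}

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
{\em Statistical Science}, 32(3), 2017. arXiv:1511.06196.

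\bibitem{bohbot}
L.~Bohbot, C.~Letrouit, G.~Peyr\'e, and F.-X. Vialard.
Token sample complexity of attention.
In {\em ICML}, 2026. arXiv:2512.10656.

\bibitem{boursier}
E.~Boursier and C.~Boyer.
Softmax as linear attention in the large-prompt regime: a measure-based
perspective. arXiv:2512.11784, 2025.

\bibitem{chang}
S.~Chang, P.~Wang, M.~Lin, F.~Wang, D.~J. Zhang, R.~Jin, and M.~Z. Shou.
Making vision transformers efficient from a token sparsification view.
In {\em CVPR}, 2023. arXiv:2303.08685.

\bibitem{dasgupta}
S.~Dasgupta and L.~Schulman.
A two-round variant of EM for Gaussian mixtures.
In {\em UAI}, 2000. arXiv:1301.3850.

\bibitem{gabet}
S.~Gabet, E.~Boursier, and C.~Boyer.
Softmax attention on Gaussian mixtures: Linear when it can, selective when it
must. arXiv:2610.11798, 2026.

\bibitem{maulen}
R.~Maulen-Soto, P.~Marion, and C.~Boyer.
Attention-based clustering. arXiv:2505.13112, 2025.

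\bibitem{yang}
N.~Yang.
Gaussian self-attention at long contexts: Sharp rates, score rank, and causal
masks. arXiv:2611.40895, 2026.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Arbitrary dimension with many tokens}\label{app:large}

This remark is not needed for Theorem~\ref{thm:main} or for
\eqref{eq:target}. It shows that, for very large $n$, the upper bound on
$\lambda$ can be removed. It also recovers the Euclidean estimate that appears
inside the proof in~\cite{chang}. The formula for the limit below is the known
one~\cite{gabet}.

\begin{prop}
Fix all parameters except $n$, with $\lambda\ge\log(Kd)/\Delta$. For all
sufficiently large $n$, with probability at least $1-K/n^2$, every $k\in[K]$
satisfies $|\mh_k'-\mu_k|\le(3+\lambda\sigma^2)/d$.
\end{prop}

\paragraph{Proof.}
Fix $k$ and keep the notation of \eqref{eq:weights}. Then
$\mh_k'=\bar V/\bar U$, where $(\bar U,\bar V)$ is the average of the $n$
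i.i.d.\ vectors $(U_j,V_j)=\sum_iw_{i,j}(1,x_{i,j})$, which have moments of
all orders. The identity $\E[ge^{sg}]=s\,\E e^{sg}$ gives
\[
\frac{\E V_1}{\E U_1}=\frac{\sum_ia_i\mu_i}{\sum_ia_i}+\frac{\lambda\sigma^2}{d}\,q .
\]
Since $a_k=1$ and $\sum_{i\ne k}a_i\le1/d$, this vector lies within
$(2+\lambda\sigma^2)/d$ of $\mu_k$. By continuity, there is $\eta>0$,
independent of $n$, such that $\bar V/\bar U$ lies within $1/d$ of this vector
whenever each of the $d+1$ coordinates of $(\bar U,\bar V)$ lies within $\eta$
of its mean. The sixth moment of a sum of $n$ centered i.i.d.\ scalars with
finite sixth moment is $O(n^3)$, because every index in a nonzero term occurs
at least twice. So some coordinate deviates by more than $\eta$ with
probability $O(n^{-3})$, which is below $n^{-2}$ for large $n$. A union bound
over $k$ completes the proof. \hfill$\square$

\medskip
By \eqref{eq:normalize}, the cosine error on this event is at most
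$2(3+\lambda\sigma^2)/d$. With $\lambda=\log(Kd)/\Delta$, this gives
\eqref{eq:target} in every dimension $d\ge2$.

\end{document}
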